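# A Geometric-Mean Barrier for Gradient and Skew-Symmetric Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splitting a monotone operator into a gradient part $A$ and a skew-symmetric part $K$ accelerates the computation of equilibria. We ask whether it also accelerates the computation of trajectories. For $0\preceq A\preceq LI$, $\|K\|\le\ell\le L$, and $e^{-LT/2}\le\varepsilon\le1/100$, we prove that the number of products with $A$ needed to approximate $e^{-T(A+K)}b$ within $\varepsilon\|b\|$ has exact order $\sqrt{LT(\ell T+\ln(1/\varepsilon))}$. The lower bound covers all randomized adaptive algorithms, even when $K$ is known and free to use. Thus the unsplit Chebyshev method is optimal up to a constant. The obstruction is not polynomial degree, since the exponential has approximations of degree $\mathcal O(\sqrt{LT\ln(1/\varepsilon)}+\ell T)$ in $A$ and $K$. The proof instead bounds the degree of a determinant. We also determine the cost, up to logarithms, when the numerical range is prescribed.

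**Key words.** Operator splitting, matrix exponential, matrix–vector complexity, stabilized explicit methods, McMillan degree, numerical range

**MSC codes.** 65F60, 65L05, 65Y20, 41A10

## 1. Introduction

Dissipation and transport appear together in convection–diffusion equations and in saddle-point dynamics. The variable and operator splitting (VOS) framework of Chen, Luo, and Wei [6] treats the two effects separately. It exchanges the generalized gradient flow $x'=-(\nabla F(x)+N(x))$ for a flow that has the same equilibrium and admits larger steps. The exchange discards the original trajectory. This paper asks whether the gain survives when that trajectory is the object to be computed.

We consider the linear case
$$
x'=-(A+K)x,\qquad x(0)=b\in\mathbb R^d,\tag{1.1}
$$
where
$$
A=A^{\intercal},\quad 0\preceq A\preceq LI,\qquad K^{\intercal}=-K,\quad \|K\|\le\ell,\qquad \|b\|=1.\tag{1.2}
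$$
The stationary counterpart at a time scale $T\ge1/L$ is $(T^{-1}I+A+K)x=b$. When $K$ is treated implicitly, VOS reduces the energy of this problem by a fixed factor with $\mathcal O(\sqrt{LT})$ products with $A$, however large $\ell$ is. When both parts are explicit, $\mathcal O(\sqrt{LT}+\ell T)$ products suffice [6, Section 7]; see also [7]. If $A$ and $K$ commute, the same counts give $x(T)=e^{-TA}e^{-TK}b$ to fixed accuracy. We show that both counts fail for (1.1) in general.

An *algorithm* receives $L,T,\varepsilon,b$, and all entries of $K$. It accesses $A$ only through products $v\mapsto Av$. It may be adaptive and randomized, and all other operations are free. Let $Q=Q(L,\ell,T,\varepsilon)$ be the least number of products with which an algorithm returns $\hat x$ satisfying
$$
\mathbb P\bigl(\|\hat x-x(T)\|\le\varepsilon\bigr)\ge 2/3
$$
for every $d$ and all data obeying (1.2).

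**Theorem 1.1 (Cost of the flow).** *Let $0\le\ell\le L$ and $e^{-LT/2}\le\varepsilon\le1/100$. Then*
$$
\frac1{14}\sqrt{LT\bigl(\ell T+\ln(1/\varepsilon)\bigr)}\ \le\ Q\ \le\ 9\sqrt{LT\bigl(\ell T+\ln(1/\varepsilon)\bigr)}.
$$
*The upper bound is attained by a polynomial in the single matrix $A+K$.*

The upper bound is classical in substance. The contribution is the lower bound, in which the two time scales enter through their geometric mean $\sqrt{L\ell}$.

### 1.1. Main idea

Let $K_0$ generate periodic transport on $n\approx\ell T/\pi$ Fourier modes. Place an absorber of strength $\lambda$ at one point, represented by a unit vector $\phi$. The propagator over one period satisfies
$$
E(\lambda)=e^{-T(K_0+\lambda\phi\phi^{\intercal})},\qquad \det E(\lambda)=e^{-\lambda T}.
$$
We show that an algorithm with $q$ products yields a matrix polynomial $P\approx E$. Since the absorber has rank one, $\det P$ has degree at most $q$, rather than $nq$.

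Transport spreads the damping over all $n$ modes. Hence $E(\lambda)$ remains well conditioned until $\lambda T$ is of order $n$, where its determinant is exponentially small in $n$. Fixed accuracy in $P$ therefore forces exponential decay of the scalar polynomial $\det P$. The classical degree bound $\sqrt{LT\ln(1/\varepsilon)}$ then reappears with $n$ in place of $\ln(1/\varepsilon)$.

### 1.2. Consequences and scope

1. *Equilibria and trajectories.* Let $LT=\kappa$ and $\ell T=\sqrt\kappa$. A fixed energy reduction in the stationary problem costs $\mathcal O(\kappa^{1/2})$ products. Following the flow to fixed accuracy costs $\Theta(\kappa^{3/4})$. Adding $T^{-1}I$ to $A$ only divides $x(T)$ by $e$, so the gap persists for strongly monotone flows.

2. *The leading constant.* In the limit of long times, strong stiffness, and high accuracy, no algorithm improves on the unsplit Faber method by more than a factor $\pi$ (Corollary 5.2).

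3. *Degree and cost.* In the first example, a polynomial of degree $\mathcal O(\kappa^{1/2})$ in $A$ and $K$ approximates the exponential (Proposition 5.3). The number of products is at least of the order of the $3/2$ power of this degree.

4. *Unrestricted transport.* For $\ell\ge L$, the cost at fixed accuracy is $\Theta(LT)$, so no acceleration remains (Proposition 6.1).

5. *Prescribed numerical range.* Up to logarithms, $\ell$ may be replaced by the largest frequency that survives until time $T$. A method with VOS as its inner solver attains this bound (Theorem 6.2).

The lower bounds are worst-case statements over all dimensions. They allow exponentials, resolvents, and triangular splittings of $K$. They do not cover direct solvers or multigrid methods for $A$.

### 1.3. Relation to existing approaches

*Polynomial and stabilized methods.* Hochbruck and Lubich [11] and Beckermann and Reichel [4] bound the error of polynomial approximations of the exponential through the numerical range. Runge–Kutta–Chebyshev methods for convection–diffusion [18] and their partitioned versions [1, 19] combine several stages in $A$ with explicit transport. Scalar test equations describe commuting matrices, so they cannot give a barrier for methods that use $K$ freely.

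*Matrix–vector lower bounds.* Nemirovsky [14] related the complexity of linear equations to polynomial approximation. Chewi et al. [8] reduced randomized adaptive algorithms to block Krylov methods through rotational invariance. Section 3 adapts their idea and also keeps track of the total number of products. The optimal degree for the scalar exponential is determined in [2]. Simchowitz, El Alaoui, and Recht [16] used a determinant as a measure of progress in computing several eigenvectors.

*Realization theory and circuits.* The size of a minimal realization of a matrix polynomial is its McMillan degree. Nisan [15] related the cost of exact noncommutative computation to matrix ranks. Our use of $\det E(\lambda)$ resembles the sum rules of broadband matching [10].

*Quantum simulation.* Square-root dependence on a noncommuting dissipative part is studied in quantum query models [12, 20]. Those algorithms use auxiliary registers, so one query acts on many vectors at once. Proposition 5.3 is a polynomial counterpart of such bounds.

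Section 2 collects polynomial estimates, and Section 3 converts algorithms into matrix polynomials. Sections 4 and 5 prove the two halves of Theorem 1.1. Section 6 gives the extensions.

## 2. Bounds on polynomials

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The numerical range of $M$ is $W(M)=\{v^*Mv:v\in\mathbb C^d,\ \|v\|=1\}$. Under (1.2), $W(A+K)\subset[0,L]+i[-\ell,\ell]$. The Crouzeix–Palencia theorem [9] states that
$$
\|f(M)\|\le(1+\sqrt2)\max_{W(M)}|f|\tag{2.1}
$$
for every $f$ analytic near $W(M)$.

### 2.1. Scalar polynomials

For $0<\xi<L$, define the probability measure
$$
\mathrm d\nu_\xi(\lambda)=\frac{\sqrt{\xi L}\,\mathrm d\lambda}{\pi\lambda\sqrt{(\lambda-\xi)(L-\lambda)}},\qquad \xi<\lambda<L.
$$
The next lemma is an integral form of the Bernstein–Walsh inequality.

**Lemma 2.1.** *If $p$ has degree at most $q$ and $p(0)=1$, then*
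$$
\int\ln|p|\,\mathrm d\nu_\xi\ge-2q\sqrt{\frac{\xi}{L-\xi}}.
$$

*Proof.* The substitution $y=1/\lambda$ maps $\nu_\xi$ to the arcsine law $\sigma$ on $[1/L,1/\xi]$. Its logarithmic potential satisfies
$$
\int\ln|y-c|\,\mathrm d\sigma\ge\ln\frac{\xi^{-1}-L^{-1}}4\quad(c\in\mathbb C),\qquad
\int\ln y\,\mathrm d\sigma=\ln\frac{(\xi^{-1/2}+L^{-1/2})^2}4.
$$
Subtraction gives
$$
\int\ln|1-c\lambda|\,\mathrm d\nu_\xi\ge-\ln\frac{\sqrt L+\sqrt\xi}{\sqrt L-\sqrt\xi}=-2\operatorname{arsinh}\sqrt{\frac\xi{L-\xi}}.
$$
Sum over the factors $1-c\lambda$ of $p$, and use $\operatorname{arsinh}s\le s$. ∎

### 2.2. Matrix polynomials

Let $\mathcal P_{n,q}$ be the set of real $n\times n$ matrix polynomials $P$ of degree at most $q$ such that
$$
\deg\det\bigl(P(\lambda)+D'\bigr)\le q\qquad\text{for every constant matrix }D'.
$$
This set is closed and is invariant under the addition of constant matrices.

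**Lemma 2.2.** *Let $Z\in\mathbb R^{q\times q}$ be strictly lower triangular. For all $B\in\mathbb R^{q\times n}$, $C\in\mathbb R^{n\times q}$, and $D\in\mathbb R^{n\times n}$,*
$$
P(\lambda)=D+\lambda C(I-\lambda Z)^{-1}B\in\mathcal P_{n,q}.\tag{2.2}
$$

*Proof.* Since $Z^q=0$, the degree of $P$ is at most $q$. Since $\det(I-\lambda Z)=1$, the Schur complement formula gives
$$
\det\bigl(P(\lambda)+D'\bigr)=\det\begin{pmatrix}I-\lambda Z&-\lambda B\\ C&D+D'\end{pmatrix}.
$$
Only the first $q$ rows depend on $\lambda$, and they are affine. ∎

We also use the following bound for $n\times n$ matrices:
$$
\ln|\det(X+Y)|\le\sqrt n\,\|Y\|_F\qquad\text{if }\|X\|\le1.\tag{2.3}
$$
Indeed, the arithmetic–geometric mean inequality for the squared singular values gives $|\det(X+Y)|^{1/n}\le\|X+Y\|_F/\sqrt n\le1+\|Y\|_F/\sqrt n$.

## 3. From algorithms to matrix polynomials

Fix a skew-symmetric $K_0\in\mathbb R^{n\times n}$ with $\|K_0\|\le\ell$ and a unit vector $\phi\in\mathbb R^n$. Set
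$$
E(\lambda)=e^{-T(K_0+\lambda\phi\phi^{\intercal})},\qquad q=Q(L,\ell,T,\varepsilon).
$$

**Theorem 3.1 (Reduction).** *For every probability measure $\nu$ on $[0,L]$ with infinite support, there is $P\in\mathcal P_{n,q}$ such that*
$$
\int\|P-E\|_F^2\,\mathrm d\nu\le n\varepsilon^2.\tag{3.1}
$$

*Proof.* We first treat a measure $\nu$ supported on $r$ points.

*The instance.* Let $h$ be a large integer and $H=L^2(\nu;\mathbb R^h)$. Let $H_0=L^2(\nu;\mathbb R^n)\subset H$ correspond to the first $n$ coordinates. Denote multiplication by $\lambda$ by $\Lambda$. Let $f_1,\dots,f_n\in H_0$ be the constant functions equal to the coordinate vectors $\mathbf e_1,\dots,\mathbf e_n$. For a Haar distributed isometry $O:H\to\mathbb R^{rh}$, define
$$
A=\phi\phi^{\intercal}\otimes O\Lambda O^{\intercal},\qquad K=K_0\otimes I,\qquad b=\frac1{\sqrt n}\sum_{j=1}^n\mathbf e_j\otimes Of_j.
$$
These data satisfy (1.2). If $E_i\in H_0$ denotes the $i$th row of $E(\cdot)$, then
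$$
x(T)=\frac1{\sqrt n}\sum_{i=1}^n\mathbf e_i\otimes OE_i.
$$
The answer to the $k$th query $v_k$ is $\phi\otimes O\Lambda O^{\intercal}w_k$, where $w_k=(\phi^{\intercal}\otimes I)v_k$. Write the output as $\hat x=n^{-1/2}\sum_i\mathbf e_i\otimes\hat x_i$.

*Sampling the isometry.* We draw the random seed of the algorithm first and sample $O$ during the run. Suppose that $O$ has been revealed on a subspace $S\subset H$. Conditionally on the past, its restriction to $S^\perp$ is a Haar distributed isometry onto $(OS)^\perp$. This property is preserved when we reveal $Oy$ or $O^{\intercal}w$ for a vector $y$ or $w$ determined by the past. In the second case, the component of $O^{\intercal}w$ in $S^\perp$ is zero or has a uniformly distributed direction. We generate that direction by projecting a fresh standard Gaussian vector $g\in H$ onto $S^\perp$. Then
$$
O^{\intercal}w\in S+\operatorname{span}\{g\}.\tag{3.2}
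$$

First reveal $Of_1,\dots,Of_n$, which determine $b$. For the $k$th query, reveal $a_k=O^{\intercal}w_k$ and then $O\Lambda a_k$. At the end, reveal each $O^{\intercal}\hat x_i$. This uses $q+n$ independent Gaussian vectors. Let $G$ be the smallest $\Lambda$-invariant subspace containing them.

*The realization.* By (3.2) and induction, there are real coefficients such that, modulo $G$,
$$
a_k\equiv\sum_jB_{kj}f_j+\sum_{l<k}Z_{kl}\Lambda a_l,\qquad
O^{\intercal}\hat x_i\equiv\sum_jD_{ij}f_j+\sum_kC_{ik}\Lambda a_k.
$$
Since $\Lambda G\subset G$, we may solve the first recursion modulo $G$. This gives $O^{\intercal}\hat x_i\equiv P_i$, where $P_i\in H_0$ is the $i$th row of the polynomial (2.2).

Let $\Pi_G$ and $\Pi_0$ be the orthogonal projections onto $G$ and $H_0$, and put $\delta=\|\Pi_G\Pi_0\|$. Then
$$
n\|\hat x-x(T)\|^2\ge\sum_i\operatorname{dist}(P_i-E_i,G)^2\ge(1-\delta^2)\int\|P-E\|_F^2\,\mathrm d\nu.
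$$
At each of the $r$ support points, the fiber of $G$ is a uniformly distributed subspace of $\mathbb R^h$ of dimension $q+n$. Hence
$$
\mathbb E\,\delta^2\le\mathbb E\|\Pi_G\Pi_0\|_F^2=rn(q+n)/h.
$$
With probability at least $1/2$, we have $\delta^2\le2rn(q+n)/h$. The algorithm succeeds with probability at least $2/3$, so some outcome has both properties. Letting $h\to\infty$ shows that the infimum of the left side of (3.1) over $\mathcal P_{n,q}$ is at most $n\varepsilon^2$.

*General measures.* Let finitely supported probability measures $\nu^{(s)}$ converge weakly to $\nu$. Choose $P^{(s)}\in\mathcal P_{n,q}$ with $\int\|P^{(s)}-E\|_F^2\,\mathrm d\nu^{(s)}\le n\varepsilon^2+1/s$. The Gram matrices of $1,\lambda,\dots,\lambda^q$ converge to that of $\nu$, which is positive definite. Thus the coefficients of $P^{(s)}$ are bounded. A subsequence converges uniformly on $[0,L]$ to some $P\in\mathcal P_{n,q}$, and this limit satisfies (3.1). ∎

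**Corollary 3.2.** *For $0<\xi<L$, there is a matrix polynomial $P$ with*
$$
P(0)=E(0),\qquad\deg\det P\le q,\qquad\int\|P-E\|_F\,\mathrm d\nu_\xi\le2\sqrt n\,\varepsilon.
$$

*Proof.* Apply Theorem 3.1 to the average of $\nu_\xi$ and the unit mass at $0$. The resulting polynomial $\tilde P$ has an error $R=\tilde P-E$ with
$$
\|R(0)\|_F^2+\int\|R\|_F^2\,\mathrm d\nu_\xi\le2n\varepsilon^2.
$$
Take $P=\tilde P-R(0)$ and apply the Cauchy–Schwarz inequality. ∎

## 4. Lower bounds

### 4.1. Transport with a point absorber

Let $n$ be odd. Identify $\mathbb R^n$ with the real trigonometric polynomials $u(s)$ of period $T$ and degree at most $(n-1)/2$, with $\|u\|^2=T^{-1}\int_0^Tu^2$. Define $K_0$ and $\phi$ by
$$
K_0u=\frac{\mathrm du}{\mathrm ds},\qquad\langle\phi,u\rangle=\frac{u(0)}{\sqrt n}.
$$
Then $\phi$ is the normalized Dirichlet kernel, $\|K_0\|=\pi(n-1)/T$, and $e^{-tK_0}$ is translation by $t$. In particular,
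$$
e^{-TK_0}=I,\qquad\int_0^T\langle e^{tK_0}\phi,u\rangle^2\,\mathrm dt=\frac Tn\|u\|^2.\tag{4.1}
$$
The second identity says that every state has the same exposure to the absorber. It prevents the damping from concentrating in one direction.

**Lemma 4.1.** *Set $\lambda_*=2n/T$. Then $E(0)=I$, and for $\lambda\ge0$ we have $\|E(\lambda)\|\le1$ and $\det E(\lambda)=e^{-\lambda T}$. Moreover,*
$$
\|E(\lambda)^{-1}\|\le\frac{\lambda_*+\lambda}{\lambda_*-\lambda},\qquad0\le\lambda<\lambda_*.
$$

*Proof.* The determinant follows from $\operatorname{tr}(K_0+\lambda\phi\phi^{\intercal})=\lambda$. Let $z'=-(K_0+\lambda\phi\phi^{\intercal})z$ with $\|z(0)\|=1$. Put $y(t)=\langle\phi,z(t)\rangle$ and $\rho=\|z(T)\|$. The energy identity and Duhamel's formula give
$$
1-\rho^2=2\lambda\int_0^Ty^2\,\mathrm dt,\qquad z(0)-z(T)=\lambda\int_0^Ty(t)\,e^{tK_0}\phi\,\mathrm dt.
$$
In particular, $\rho\le1$. By (4.1) and duality,
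$$
(1-\rho)^2\le\|z(0)-z(T)\|^2\le\frac{\lambda^2T}n\int_0^Ty^2\,\mathrm dt=\frac\lambda{\lambda_*}(1-\rho^2).
$$
Hence $\rho\ge(\lambda_*-\lambda)/(\lambda_*+\lambda)$. ∎

### 4.2. The determinant estimate

**Theorem 4.2 (Geometric-mean barrier).** *Let $n$ be a positive odd integer with $\pi(n-1)\le\ell T$ and $2n\le LT$. For every $0<\eta<1/2$,*
$$
Q(L,\ell,T,\varepsilon)\ge\sqrt{2nLT}\left(\frac{\sqrt{1-2\eta}}\pi-\frac\varepsilon{\eta^{3/2}}\right).\tag{4.2}
$$

*Proof.* Set $\xi=\eta\lambda_*$ and $\lambda_0=(1-\eta)\lambda_*$, so that $0<\xi<\lambda_0<L$. Take $P$ from Corollary 3.2, and put $R=P-E$ and $p=\det P$. Then $p(0)=1$ and $\deg p\le Q$.

For $\lambda\le\lambda_0$, write $p=\det E\,\det(I+E^{-1}R)$. Lemma 4.1 gives $\|E^{-1}\|\le2/\eta$, so (2.3) yields
$$
\ln|p(\lambda)|\le-\lambda T+\frac{2\sqrt n}\eta\|R(\lambda)\|_F.
$$
For $\lambda>\lambda_0$, apply (2.3) with $X=E$ to obtain $\ln|p(\lambda)|\le\sqrt n\|R(\lambda)\|_F$. Integration gives
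$$
\int\ln|p|\,\mathrm d\nu_\xi\le-T\int_\xi^{\lambda_0}\lambda\,\mathrm d\nu_\xi+\frac{4n\varepsilon}\eta
\le-\frac{2T}\pi\sqrt{\frac{\xi L(\lambda_0-\xi)}{L-\xi}}+\frac{4n\varepsilon}\eta.
$$
The last step uses $L-\lambda\le L-\xi$ in the density of $\nu_\xi$. Comparison with Lemma 2.1 gives
$$
Q\ge\frac T\pi\sqrt{L(\lambda_0-\xi)}-\frac{2n\varepsilon}\eta\sqrt{\frac L\xi}.
$$
Substituting $\xi$ and $\lambda_0$ proves (4.2). ∎

*Proof of the lower bound in Theorem 1.1.* Let $n$ be the largest odd integer not exceeding $1+\ell T/\pi$. Then $n\ge\max\{1,\ell T/\pi-1\}\ge\ell T/(2\pi)$. The assumptions give $LT\ge9$ and $\ell\le L$, so $2n\le LT$. For $\eta=1/4$, the bracket in (4.2) is at least $0.145$. Therefore
$$
Q\ge0.145\,T\sqrt{L\ell/\pi}\ge\tfrac1{13}T\sqrt{L\ell}.\tag{4.3}
$$

Next apply Corollary 3.2 with $n=1$, $K_0=0$, and $\xi=\ln(1/\varepsilon)/T\le L/2$. The scalar polynomial $P$ satisfies $P(0)=1$ and $\int|P|\,\mathrm d\nu_\xi\le e^{-\xi T}+2\varepsilon=3\varepsilon$. Jensen's inequality and Lemma 2.1 give
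$$
Q\ge\frac12\sqrt{\frac{L}{2\xi}}\,\ln\frac1{3\varepsilon}\ge\frac14\sqrt{LT\ln(1/\varepsilon)},\tag{4.4}
$$
because $\ln(1/(3\varepsilon))\ge\frac34\ln(1/\varepsilon)$. Since $13^2+4^2\le14^2$, the bounds (4.3) and (4.4) imply the claim. ∎

## 5. Polynomial methods

### 5.1. Polynomials in the unsplit matrix

We record the standard Chebyshev estimate with constants. It completes the proof of Theorem 1.1.

**Proposition 5.1.** *Under the assumptions of Theorem 1.1, there is a real polynomial $p$ of degree at most $9\sqrt{LT(\ell T+\ln(1/\varepsilon))}$ such that $\|e^{-T(A+K)}-p(A+K)\|\le\varepsilon$ for all $A,K$ obeying (1.2).*

*Proof.* Put $a=LT/2$ and $w=1-2z/L$. Define $\delta>0$ by $\delta^2LT=\ell T+\ln(1/\varepsilon)$, so that $\delta^2\le3/2$. Let $\mathsf T_j$ be the Chebyshev polynomials and $c_j=e^{-a}I_j(a)\ge0$, where $I_j$ is the modified Bessel function. Then
$$
e^{-Tz}=\sum_{j\in\mathbb Z}c_j\mathsf T_{|j|}(w),\qquad\sum_{j\in\mathbb Z}c_je^{jt}=e^{a(\cosh t-1)}.
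$$
For $z\in[0,L]+i[-\ell,\ell]$, we have $|w-1|+|w+1|\le2+4\ell/L\le2\cosh2\delta$. Thus $|\mathsf T_j(w)|\le e^{2\delta j}$. Truncation at $|j|\le m=\lfloor9\delta LT\rfloor$ leaves an error of at most
$$
2e^{-\delta(m+1)}e^{a(\cosh3\delta-1)}\le2e^{-9\delta^2LT+7\delta^2LT}\le2\varepsilon^2.
$$
Here we used $\cosh t-1\le\frac32t^2$ for $0\le t\le3.7$. Now apply (2.1). ∎

For long times, the two bounds differ by a small constant.

**Corollary 5.2 (Leading constant).** *Fix $0<\ell\le L$ and $0<\varepsilon\le1/100$. Then*
$$
\frac{1-6\varepsilon^{2/5}}\pi\sqrt{\frac{2L\ell}\pi}\le\liminf_{T\to\infty}\frac QT\le\limsup_{T\to\infty}\frac QT\le(1+o(1))\sqrt{\frac{2L\ell}\pi},
$$
*where $o(1)$ tends to zero with $\ell/L$. The upper bound is attained by polynomials in $A+K$.*

*Proof.* For the lower bound, take $n\sim\ell T/\pi$ and $\eta=\varepsilon^{2/5}$ in (4.2).

For the upper bound, let $\Psi$ map the exterior of the unit disk conformally onto the exterior of $[-L,0]+i[-\ell,\ell]$, with $\Psi(\zeta)\sim c\zeta$ at infinity and $c>0$. For a compact convex set symmetric about the real axis, the Faber series of $e^{Tz}$ truncated at degree $m$ has uniform error at most $2e^{T\Psi(r)}r^{-m}/(r-1)$ for every $r>1$ [4, Section 4]. By (2.1), $\limsup Q/T\le\Psi(r)/\ln r$. Since $\Psi(1)=0$, letting $r\downarrow1$ gives the bound $\Psi'(1)$.

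Let $\pm e^{\pm i\theta_0}$ be the preimages of the corners, with $0<\theta_0<\pi/2$. The Schwarz–Christoffel formula gives
$$
|\Psi'(e^{i\theta})|=2c\,|\sin^2\theta_0-\sin^2\theta|^{1/2}.
$$
Its integrals over $[0,\theta_0]$ and $[\theta_0,\pi/2]$ are $\ell$ and $L/2$. As $\ell/L\to0$, we obtain $\theta_0\to0$, $\ell\sim\pi c\theta_0^2/2$, and $L\sim4c$. Hence $\Psi'(1)=2c\sin\theta_0\sim\sqrt{2L\ell/\pi}$. ∎

### 5.2. Polynomials in the split matrices

Splitting does reduce the degree. The next result therefore shows that no argument based on degree alone can prove Theorem 1.1.

**Proposition 5.3 (Additive degree).** *Let $t>0$ and $\mu=\frac L2(\cosh t-1)+\ell\sinh t$. For each $m\ge0$, there is a real polynomial $p$ of degree at most $m$ in two noncommuting variables such that*
$$
\|e^{-T(A+K)}-p(A,K)\|\le e^{T\mu-(m+1)t}
$$
*for all $A,K$ obeying (1.2). Under the assumptions of Theorem 1.1, accuracy $\varepsilon$ is reached with degree at most $\frac65\bigl(\sqrt{LT\ln(1/\varepsilon)}+\ell T\bigr)$.*

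*Proof.* For $|w|<1$, define
$$
M(w)=\sinh t\;\frac{\frac L2(1-w)^2I+2wA}{1-w^2}+\cosh t\;\frac{\ell(1-w^2)I+2wK}{1+w^2}.
$$
A Rayleigh quotient of the first fraction is a convex combination of the two numbers $\frac L2\frac{1\pm w}{1\mp w}$. A Rayleigh quotient of the second is a convex combination of $\ell\frac{1\pm iw}{1\mp iw}$. All four numbers have nonnegative real parts. Hence
$$
\Phi(w)=e^{-TM(w)}=\sum_{j\ge0}\Phi_jw^j
$$
satisfies $\|\Phi(w)\|\le1$. Since $M(0)$ is a multiple of $I$, each $\Phi_j$ is a real polynomial of degree at most $j$ in $A$ and $K$. At $\rho=e^{-t}$, we have $M(\rho)=A+K+\mu I$.

We use Babenko's summation formula [3]:
$$
\Phi(\rho)-\sum_{j=0}^m\bigl(\rho^j-\rho^{2m+2-j}\bigr)\Phi_j=\rho^{m+1}\sum_{j\ge0}\rho^{|j-m-1|}\Phi_j.
$$
The last sum is the average of $e^{-i(m+1)\theta}\Phi(e^{i\theta})$ against the Poisson kernel, so its norm is at most one. Multiplication by $e^{T\mu}$ proves the first claim.

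For the second, take $t=\sqrt{2\ln(1/\varepsilon)/(LT)}\le1$, and use $\cosh t-1\le0.55t^2$ and $\sinh t\le1.2t$. ∎

**Remark 5.4.** A polynomial of degree $m$ can be applied in $m$ rounds of simultaneous products. Thus the additive count of the stationary problem survives as a number of rounds. At fixed small accuracy and for $1/T\le\ell\le L$, Theorem 1.1 shows that a block method with this many rounds needs blocks of size $\Omega(\min\{\sqrt{\ell T},\sqrt{L/\ell}\})$.

## 6. Extensions

### 6.1. Unrestricted skew-symmetric part

The cost at fixed accuracy stops growing when $\ell$ reaches $L$. The method below combines uniformization [13] with random sampling in the spirit of [5].

**Proposition 6.1.** *Let $\ell\ge L$ and $e^{-LT/2}\le\varepsilon\le1/100$. Then $LT/14\le Q\le50LT/\varepsilon^2$.*

*Proof.* The lower bound follows from Theorem 1.1, since $Q$ is nondecreasing in $\ell$.

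Let $r=5L/\varepsilon^2$. Starting from $X(0)=b$, solve $X'=-KX$ exactly between the events of a Poisson process of rate $r$. At each event, replace $X$ by $(I-A/r)X$. Then $\mathbb EX(t)=x(t)$, and Jensen's inequality gives
$$
\frac{\mathrm d}{\mathrm dt}\mathbb E\|X\|^2=\mathbb E\Bigl(-2\langle AX,X\rangle+\frac1r\|AX\|^2\Bigr)\le-\Bigl(2-\frac Lr\Bigr)\langle Ax,x\rangle.
$$
Subtracting $\frac{\mathrm d}{\mathrm dt}\|x\|^2=-2\langle Ax,x\rangle$ and integrating yields
$$
\mathbb E\|X(T)-x(T)\|^2\le\frac Lr\int_0^T\langle Ax,x\rangle\,\mathrm dt\le\frac L{2r}=\frac{\varepsilon^2}{10}.
$$
Abort if there are more than $10rT$ events. By Markov's inequality, the total probability of failure is at most $1/5$. ∎

### 6.2. Prescribed numerical range

In many applications, rapidly oscillating modes are also strongly damped. Let $\Sigma$ be a compact convex subset of the closed right half-plane that contains $0$ and is symmetric about the real axis. Set
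$$
L=\max_{z\in\Sigma}\operatorname{Re}z,\qquad\omega=\max\{\operatorname{Im}z:z\in\Sigma,\ \operatorname{Re}z\le1/T\}.
$$
Define $Q_\Sigma$ in the same way as $Q$, for symmetric $A$ and skew-symmetric $K$ with $W(A+K)\subset\Sigma$.

We use the predictor–corrector VOS scheme of [6, Section 6.2]. Suppose that $F$ is convex and $L$-smooth, $N$ is $\gamma$-strongly monotone, and $\nabla F(x^\star)+N(x^\star)=0$. Each iteration evaluates one gradient of $F$ and one resolvent of $N$. It contracts $D_F(x,x^\star)+\frac\gamma2\|y-x^\star\|^2$ by the factor $(1+\sqrt{\gamma/L})^{-1}$, where $D_F$ is the Bregman divergence. For a linear system with matrix $\gamma I+A+K$, take $N=\gamma I+K$ and start from zero. After $j$ products with $A$,
$$
\|y_j-x^\star\|^2\le(1+L/\gamma)\bigl(1+\sqrt{\gamma/L}\bigr)^{-j}\|x^\star\|^2.\tag{6.1}
$$

**Theorem 6.2.** *Let $LT\ge40$, $\omega\le L$, and $0<\varepsilon\le1/300$. There are absolute constants $c,C>0$ such that*
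$$
c\sqrt{LT(1+\omega T)}\le Q_\Sigma\le C\ln^2(LT/\varepsilon)\sqrt{LT(1+\omega T)}.
$$

*Proof.* By convexity, $\Sigma$ contains $[1/T,L/2]+i[-\omega/2,\omega/2]$. Take data obeying (1.2) with the bounds $L/4$ and $\omega/4$, and add $T^{-1}I$ to $A$. The numerical range then lies in $\Sigma$, and $x(T)$ is divided by $e$. Thus $Q_\Sigma\ge Q(L/4,\omega/4,T,1/100)$, and Theorem 1.1 gives the lower bound.

For the upper bound, rescale to $T=1$. We construct a rational approximation with one repeated pole, as in shift-and-invert methods [17]. Let $k=\lceil C_1\ln(L/\varepsilon)\rceil$, with $C_1$ chosen below, and put
$$
\gamma=24k(1+\omega),\qquad w=\frac{\gamma-z}{\gamma+z},\qquad u=\frac{1-w}2,\qquad v=\frac{1+w}2.
$$
For $\operatorname{Re}z\ge0$, we have $|w|\le1$, and hence $|u|^2+|v|^2\le1$.

*A local approximation.* Expand
$$
G(\zeta)=\exp\Bigl(-\gamma\,\frac{1-v\zeta}{1-u\zeta}\Bigr)=\sum_{j\ge0}G_j(w)\zeta^j.
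$$
Each $G_j$ is a real polynomial of degree at most $j$, and $G(1)=e^{-z}$. The fraction equals $(1-s)/(1+s)$ with $s=w\zeta/(2-\zeta)$. Hence $|G|\le1$ for $|\zeta|<1$, and $|G_j(w)|\le1$ for $|w|\le1$.

If also $|v|\ge1/8$, then $|u|^2\le63/64$. In that case $G$ is analytic on $|\zeta|\le1.004$ and bounded there by $e^{\mathcal O(\gamma)}$. By Cauchy's estimate, there is an absolute constant $C_2$ such that, with $m=\lceil C_2\gamma\rceil$, the sum $S=\sum_{j\le m}G_j$ satisfies on $|w|\le1$
$$
|S|\le m+1,\qquad|S-e^{-z}|\le8^{-k}\quad\text{if }|v|\ge1/8.
$$

*A filter.* Let $\chi=\sum_{j=k}^{2k-1}\binom{2k-1}jv^ju^{2k-1-j}$. Since $u+v=1$,
$$
|\chi|\le(4|v|)^k,\qquad|1-\chi|\le(4|u|)^k.
$$
For $z\in\Sigma$, there are three cases.

- If $\operatorname{Re}z\le3k$, then $z/(3k)\in\Sigma$ has real part at most one, so $|z|\le\gamma/8$. Thus $|u|\le1/8$ and $|\chi S-e^{-z}|\le2\cdot2^{-k}$.
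- If $\operatorname{Re}z>3k$ and $|v|\ge1/8$, then $|S|\le2\cdot8^{-k}$. Thus $|\chi S-e^{-z}|\le3\cdot2^{-k}$.
- If $\operatorname{Re}z>3k$ and $|v|<1/8$, then $|\chi|\le2^{-k}$. Thus $|\chi S-e^{-z}|\le(m+2)2^{-k}$.

Since $m=\mathcal O(kL)$, a sufficiently large absolute $C_1$ makes each bound at most $\varepsilon/6$. By (2.1),
$$
\|(\chi S)(U)-e^{-(A+K)}\|\le\varepsilon/2,\qquad U=2\gamma(\gamma I+A+K)^{-1}-I.
$$

*Evaluation.* The polynomial $\chi S$ has degree at most $m+2k=\mathcal O(\gamma)$ in $w$. Its coefficients are at most $4^k(m+1)$ in modulus. Compute $Ub,U^2b,\dots$ recursively, solving each system to relative accuracy $\delta$. Since $\|U\|\le1$, the $j$th vector has error at most $(1+2\delta)^j-1$. A choice with $\ln(1/\delta)=\mathcal O(k)$ therefore keeps the evaluation error below $\varepsilon/2$.

By (6.1), each solve takes $\mathcal O(k(1+\sqrt{L/\gamma}))$ products. The total is $\mathcal O(k(\gamma+\sqrt{L\gamma}))$, which is $\mathcal O(k^2\sqrt{L(1+\omega)})$ because $1+\omega\le2L$. ∎

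**Remark 6.3 (Convection–diffusion).** Consider a Galerkin discretization of $-\Delta+\mathbf v\cdot\nabla$ in an $L^2$-orthonormal basis, with Dirichlet conditions and $\operatorname{div}\mathbf v=0$. Its numerical range lies in the parabola $|\operatorname{Im}z|^2\le\beta\operatorname{Re}z$, where $\beta=\|\mathbf v\|_\infty^2$. For this parabola truncated at $\operatorname{Re}z=L$, we have $\omega T=\sqrt{\beta T}$. Under the assumptions of Theorem 6.2, the cost over this class is $\sqrt{LT}\,(1+\beta T)^{1/4}$ up to logarithms.

## 7. Conclusion

Gradient and skew-symmetric splitting separates the two time scales in the stationary problem and in the degree of approximation of the exponential. It cannot separate them in the number of products needed to follow the flow. That number is governed by their geometric mean, and the obstruction is measured by the degree of a determinant.

Three questions are left open. The first is the exact constant in Corollary 5.2, where a factor $\pi$ remains. The second is the dependence on $\varepsilon$ in Proposition 6.1 and Theorem 6.2. The third is the cost for nonquadratic convex $F$, where the lower bounds still apply but the upper bounds do not.
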